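# The CLT in the space of nuclear operators by factorization – A short proof of a theorem of Mas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mas proved that i.i.d. centered nuclear operators $T_i$ on a separable Hilbert space satisfy the CLT in trace norm if $\sum_p(\mathbb E|T_1e_p|^2)^{1/2}<\infty$ for some orthonormal basis $(e_p)$. We give a short proof. The condition says exactly that $T_i=Y_iD$, where $Y_i$ is a square integrable random Hilbert–Schmidt operator and $D$ is a fixed Hilbert–Schmidt operator. The theorem is then the Hilbert–Schmidt CLT multiplied by $D$. Under the same condition, the argument also covers strictly stationary $m$-dependent sequences.

*Key words:* Trace norm; Central limit theorem; Hilbert–Schmidt factorization; Covariance operators

## 1 About the CLT in trace norm

The purpose of this note is to simplify the proof of a central limit theorem used in the statistics of random functions. Let $H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and write $u\otimes v$ for the operator $x\mapsto\langle u,x\rangle v$. Given i.i.d. centered square integrable variables $X_k$ in $H$, one estimates $\Gamma=\mathbb E(X_1\otimes X_1)$ by

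$$\Gamma_n=\frac1n\sum_{k=1}^nX_k\otimes X_k .$$

Dauxois, Pousse and Romain (1982) studied the fluctuations of $\Gamma_n$ in the Hilbert–Schmidt norm, and Bosq (2000) did so for dependent data. Mas (2006) gave a sufficient condition for the CLT in the stronger trace norm. Aston, Pigoli and Tavakoli (2017) use this kind of convergence to test the separability of a covariance.

Mas's proof is a compactness argument. He shows that the normalized sums are flatly concentrated and bounded in probability, deduces tightness from a criterion of de Acosta (1970), applies Prokhorov's theorem, and identifies the limit by duality. He treats $m$-dependent sequences by a further blocking argument. He also points to a deeper route, through the cotype 2 property of the trace class (Tomczak-Jaegermann (1974)) and the CLT for pregaussian variables.

None of these tools is needed. **Under Mas's condition, the normalized sums are the image of Hilbert–Schmidt normalized sums under one fixed continuous linear map.** The trace norm enters only through the Cauchy–Schwarz inequality that makes this map continuous. We include the few lines that prove the Hilbert space CLT, so that the i.i.d. theorem rests only on the CLT in $\mathbb R^k$ and on basic facts about weak convergence.

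The ingredients are classical. Obtaining a CLT as the image of a square integrable variable under a suitable linear map is the method of Zinn (1977). Our choice of weights is a change of density in the manner of Maurey (1974). Splitting off a fixed Hilbert–Schmidt factor is familiar from the Khintchine inequalities in the trace class; see Lust-Piquard and Pisier (1991) and Pisier (2012). Mas himself bounds the trace norm column by column. Our contribution is to combine these ideas into a proof of his theorem, which we have not seen done before.

## 2 Trace class and Hilbert–Schmidt operators

Let $(\mathcal C_1,\|\cdot\|_1)$ be the Banach space of nuclear operators on $H$, and $(\mathcal C_2,\|\cdot\|_2)$ the Hilbert space of Hilbert–Schmidt operators. Both are separable. Fix an orthonormal basis $(e_p)$ of $H$. An element $A$ of $\mathcal C_2$ is specified by any square summable sequence of columns $Ae_p$, and $\|A\|_2^2=\sum_p|Ae_p|^2$.

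Let $D\in\mathcal C_2$ be diagonal, say $De_p=d_pe_p$ with $d_p\ge0$. For $A\in\mathcal C_2$ we have $AD=\sum_pd_p\,e_p\otimes Ae_p$. Since $\|u\otimes v\|_1=|u||v|$, the Cauchy–Schwarz inequality gives

$$\|AD\|_1\le\sum_pd_p|Ae_p|\le\|A\|_2\|D\|_2 .\tag{1}$$

Thus $A\mapsto AD$ is continuous from $\mathcal C_2$ to $\mathcal C_1$.

The next statement is the textbook CLT in Hilbert space (see Bosq (2000), Chapter 2). Its standard proof is recalled for completeness.

**Lemma 1** *Let $Y_1,Y_2,\dots$ be i.i.d. centered variables in a real separable Hilbert space, with $\mathbb E\|Y_1\|^2<\infty$. Then $Z_n=n^{-1/2}\sum_{i\le n}Y_i$ converges in distribution to a centered Gaussian variable $Z$ with the covariance of $Y_1$.*

**Proof.** Take an orthonormal basis $(f_j)$ and a centered Gaussian sequence $(g_j)$ with the same covariances as $(\langle Y_1,f_j\rangle)$. The variances $v_j=\mathbb Eg_j^2$ add up to $\mathbb E\|Y_1\|^2$. Hence $Z=\sum_jg_jf_j$ converges almost surely and in mean square, and it has the required law.

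Let $P_k$ be the orthogonal projection onto the span of $f_1,\dots,f_k$. The coordinates of $Z_n$ also have variances $v_j$. So for every bounded 1-Lipschitz function $F$,

$$|\mathbb EF(Z_n)-\mathbb EF(Z)|\le|\mathbb EF(P_kZ_n)-\mathbb EF(P_kZ)|+2\Big(\sum_{j>k}v_j\Big)^{1/2}.\tag{2}$$

Let $n\to\infty$, using the CLT in $\mathbb R^k$, and then let $k\to\infty$. ∎

## 3 Main results

### 3.1 The i.i.d. case

Let $T_1,T_2,\dots$ be identically distributed centered random elements of $\mathcal C_1$, and put $S_n=n^{-1/2}\sum_{i\le n}T_i$. Mas's assumption is the following.

$\mathcal H$: for some orthonormal basis $(e_p)$ of $H$, the numbers $\sigma_p=(\mathbb E|T_1e_p|^2)^{1/2}$ satisfy $\sum_p\sigma_p<\infty$.

**Proposition 2** *Under $\mathcal H$ we can write $T_i=Y_iD$ almost surely, where $D\in\mathcal C_2$ is nonrandom and diagonal, and $Y_i\in\mathcal C_2$ is centered and square integrable. Each $Y_i$ is the same measurable function of $T_i$.*

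**Proof.** Set

$$De_p=\sqrt{\sigma_p}\,e_p,\qquad Y_ie_p=\frac{T_ie_p}{\sqrt{\sigma_p}} .$$

If $\sigma_p=0$, then $T_ie_p=0$ almost surely and we take $Y_ie_p=0$. We have

$$\|D\|_2^2=\sum_p\sigma_p=\mathbb E\sum_p|Y_ie_p|^2<\infty .$$

So $D\in\mathcal C_2$, and $Y_i$ is almost surely in $\mathcal C_2$ (put $Y_i=0$ otherwise) and is square integrable. The matrix entries of $Y_i$ are fixed multiples of those of $T_i$, which gives measurability and centering. Finally, $Y_iD$ and $T_i$ agree on every $e_p$. ∎

**Theorem 3 (Mas (2006), Theorem 2)** *If the $T_i$ are i.i.d., centered and satisfy $\mathcal H$, then $S_n$ converges in distribution in $\mathcal C_1$ to a centered Gaussian element with the covariance of $T_1$.*

**Proof.** The $Y_i$ are i.i.d., so $Z_n=n^{-1/2}\sum_{i\le n}Y_i$ converges in distribution in $\mathcal C_2$ to the Gaussian $Z$ of Lemma 1. By (1) and the continuous mapping theorem,

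$$S_n=Z_nD\ \xrightarrow{\ w\ }\ ZD\qquad\text{in }\mathcal C_1 .$$

As a continuous linear image of $Z$, the limit is centered Gaussian with the covariance of $Y_1D=T_1$. ∎

**Remark 4** The factorization is equivalent to $\mathcal H$. Suppose that $T_1=YD$, with any fixed $D\in\mathcal C_2$ and $\mathbb E\|Y\|_2^2<\infty$. Take for $(e_p)$ an orthonormal eigenbasis of $D^*D$. Then $De_p=d_pu_p$, where the $u_p$ with $d_p>0$ are orthonormal, and

$$\sum_p\sigma_p=\sum_{d_p>0}d_p\,(\mathbb E|Yu_p|^2)^{1/2}\le\|D\|_2\,(\mathbb E\|Y\|_2^2)^{1/2}<\infty .$$

### 3.2 The m-dependent case

Proposition 2 does not use independence, so the same reduction applies to dependent sequences. We need the scalar CLT in the following form (Brockwell and Davis (1991), Theorem 6.4.2). If $(\xi_i)$ is real, centered, square integrable, strictly stationary and $m$-dependent, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in distribution to $N(0,s^2)$, where

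$$s^2=\mathbb E\xi_1^2+2\sum_{h=1}^m\mathbb E\,\xi_1\xi_{1+h}$$

is the limit of its variance. The case $s=0$ follows from Chebyshev's inequality.

**Theorem 5 (Mas (2006), Theorem 4)** *Let $(T_i)$ be a strictly stationary $m$-dependent sequence of centered elements of $\mathcal C_1$ satisfying $\mathcal H$. Then $S_n$ converges in distribution in $\mathcal C_1$ to a centered Gaussian element $G$ such that, for all $\varphi\in\mathcal C_1^*$,*

$$\mathbb E\varphi(G)^2=\mathbb E\varphi(T_1)^2+2\sum_{h=1}^m\mathbb E\,\varphi(T_1)\varphi(T_{1+h}).$$

**Proof.** The sequence $(Y_i)$ of Proposition 2 is strictly stationary and $m$-dependent. Define $Z_n$ as before. For $A\in\mathcal C_2$, let $q(A)$ be the number $s^2$ attached to $\xi_i=\langle Y_i,A\rangle$. By Cauchy–Schwarz,

$$0\le q(A)=\lim_n\mathbb E\langle Z_n,A\rangle^2\le\sup_n\mathbb E\langle Z_n,A\rangle^2\le(2m+1)\,\mathbb E\langle Y_1,A\rangle^2 .$$

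In particular, $q$ is a continuous nonnegative quadratic form.

Now follow the proof of Lemma 1, giving $(g_j)$ the covariances defined by $q$ on the basis $(f_j)$. The summable numbers $v_j=(2m+1)\mathbb E\langle Y_1,f_j\rangle^2$ bound the variances of both $g_j$ and $\langle Z_n,f_j\rangle$. Hence $Z=\sum_j g_jf_j$ is a centered Gaussian element of $\mathcal C_2$ with $\mathbb E\langle Z,A\rangle^2=q(A)$, and (2) holds. The first term on the right of (2) tends to zero by the scalar CLT and the Cramér–Wold device.

Therefore $Z_n\xrightarrow{w}Z$ in $\mathcal C_2$, and $S_n=Z_nD\xrightarrow{w}G=ZD$ in $\mathcal C_1$. To get the variance, evaluate $q$ at the element of $\mathcal C_2$ that represents the functional $B\mapsto\varphi(BD)$. ∎

## 4 Application to empirical covariance operators

We finish by recovering Mas's two statistical applications. The verifications of $\mathcal H$ are essentially his.

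### 4.1 Covariance operators

The hypothesis below is in the form used by Aston, Pigoli and Tavakoli (2017).

**Proposition 6** *Let the $X_k$ be i.i.d. and centered in $H$. Suppose that $\kappa_p=(\mathbb E\langle X_1,e_p\rangle^4)^{1/4}$ is summable for some orthonormal basis $(e_p)$. Then $\sqrt n(\Gamma_n-\Gamma)$ converges in distribution in $\mathcal C_1$ to a centered Gaussian element with the covariance of $X_1\otimes X_1-\Gamma$.*

**Proof.** Minkowski's inequality gives $(\mathbb E|X_1|^4)^{1/2}\le\sum_p\kappa_p^2<\infty$. For $T_k=X_k\otimes X_k-\Gamma$ we have

$$\sigma_p^2\le\mathbb E\big[\langle X_1,e_p\rangle^2|X_1|^2\big]\le\kappa_p^2\,(\mathbb E|X_1|^4)^{1/2}.$$

So $\mathcal H$ holds and Theorem 3 applies. ∎

**Remark 7** Let $(e_p)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_p$. Proposition 5 of Mas (2006) assumes $\sum_p\sqrt{\lambda_p}<\infty$ and $\mathbb E\langle X_1,e_p\rangle^4=O(\lambda_p^2)$. These conditions imply $\sum_p\kappa_p<\infty$.

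### 4.2 Cross-covariance operators

**Proposition 8** *Let $(X_k)$ and $(W_k)$ be two independent i.i.d. sequences of centered square integrable variables in $H$. Suppose that the eigenvalues of $\Gamma=\mathbb E(X_1\otimes X_1)$ satisfy $\sum_p\sqrt{\lambda_p}<\infty$. Then $n^{-1/2}\sum_{k\le n}X_k\otimes W_k$ converges in distribution in $\mathcal C_1$ to a centered Gaussian element with the covariance of $X_1\otimes W_1$.*

**Proof.** The operators $T_k=X_k\otimes W_k$ are i.i.d. and centered. In an orthonormal eigenbasis of $\Gamma$, independence gives $\sigma_p^2=\lambda_p\,\mathbb E|W_1|^2$. Apply Theorem 3. ∎
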